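# The Price of Auto-Tuning: Adaptive Learning Rates Need κ Rounds Where Tuned Ones Need √κ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive federated optimizers such as FedAdam and FedLALR infer one learning rate per coordinate from gradients, in the hope of performing as if the rates had been tuned to the curvature. We determine how far this is possible. Let $\chi$ be the condition number of a smooth strongly convex objective, and let $\kappa\le\chi$ be its condition number under the best per-coordinate learning rates. Given those rates, $O(\sqrt\kappa\log\frac1\varepsilon)$ rounds suffice. We prove that without them, in polynomially large dimension, every randomized first-order method needs
$$\Omega\big(\min\{\sqrt\chi,\ \kappa\}\log\tfrac1\varepsilon\big)$$
rounds of gradient queries. A simple method attains this bound up to logarithmic factors. Auto-tuning therefore squares the complexity in the worst case, and it cannot improve on one scalar learning rate unless $\chi>\kappa^2$. If strong convexity is relaxed by an arbitrarily small additive slack, the same bounds hold for communication rounds with client-specific adaptation and exponentially many local steps. For FedLALR itself, the lower bound holds on a quadratic problem with no slack.

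## I. Introduction

In federated learning, clients minimize the average of their losses while communicating as rarely as possible. The number of rounds depends heavily on the learning rates, and suitable rates differ across coordinates and across clients. They are therefore usually chosen automatically. FedAdam [5] does this at the server. FedLALR, due to Sun et al. [1], lets each client run AMSGrad during its local steps.

Sun et al. show that client-specific rates are compatible with a convergence rate of $O(1/\sqrt{NKT})$ for $N$ clients, $K$ local steps and $T$ rounds. Non-adaptive methods have this rate too. The motivation for FedLALR is stronger: adaptation should discover the curvature of the local data and so reduce communication. This raises a basic question about adaptive methods.

*Can learning rates inferred from gradients be as good as learning rates tuned to the curvature?*

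The question has a standard formulation [6], [7], [8]. Suppose that $\Lambda/\kappa\preceq\nabla^2f\preceq\Lambda$ for an unknown diagonal matrix $\Lambda$. Nesterov's method with learning rates $\Lambda^{-1}$ needs $O(\sqrt\kappa\log\frac1\varepsilon)$ gradients. To our knowledge, no larger lower bound was known for methods that are not given $\Lambda$, even on one machine. The classical hard instances do not help, because per-coordinate rates do not make them easier.

Our contributions are the following.

- **A lower bound for all methods.** Without $\Lambda$, every randomized method needs $\Omega(\min\{\sqrt\chi,\kappa\}\log\frac1\varepsilon)$ rounds of queries, where $\chi$ is the ordinary condition number. This holds even if the method makes many parallel queries per round and observes Hessians (Theorem 2).
- **The same bound with local steps.** For non-IID convex clients and any positive slack in strong convexity, client-specific adaptation does not reduce the number of rounds (Theorem 3). For FedLALR and all other coordinatewise methods, no slack is needed (Corollary 2).
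- **A matching method.** Probing the curvature and then accelerating attains the bound, with only logarithmic dependence on the dimension. With stochastic gradients it has linear speedup (Theorem 1 and Corollary 1).

| Learning rates | Rounds, up to logarithms |
|---|---|
| One scalar | $\sqrt\chi$ |
| Per coordinate, given in advance | $\sqrt\kappa$ |
| Per coordinate, inferred from queries (this paper) | $\min\{\sqrt\chi,\kappa\}$ |

## II. Related Work

**Adaptive gradient methods.** AdaGrad [2], Adam [3] and AMSGrad [4] build diagonal learning rates from squared gradients. The closest work compares adaptive methods with the best diagonal preconditioner. Kunstner et al. [6] obtain $O(\sqrt d\,\kappa\log\frac1\varepsilon)$ steps in dimension $d$, plus $\tilde O(d)$ backtracking steps. Gao et al. [7] obtain $O(\kappa\log\frac1\varepsilon)$ asymptotically, by online learning.

For quadratics, Jambulapati et al. [8] compute a near-optimal diagonal preconditioner at a cost scaling as $\kappa^{3/2}$. They also show that scaling by the diagonal of the Hessian gives condition number at most $\kappa^2$, and that this is tight for that rule. Our upper bound combines this observation with randomized diagonal estimation [9], which AdaHessian [10] also uses. Our main result is that, for general strongly convex functions, no method improves on the resulting exponent. Carmon and Hinder [11] study a different price of adaptivity, for unknown scalar parameters in non-smooth stochastic problems.

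**Federated optimization.** Client-side adaptive rates are studied in [1], [18] and [19]. Cheng and Glasgow [17] prove a benefit of Local Adam for identical clients. Patel et al. [15], [16] show that local steps help under second-order similarity. Without such similarity, accelerated minibatch methods are optimal among zero-respecting methods [15]. These lower bounds concern a known geometry and do not measure the cost of learning it.

We use Nesterov's chain [12], its division into odd and even links by Arjevani and Shamir [13], and the flattened links and random hiding of Woodworth and Srebro [14]. Two ingredients are new. The first is a chain of length about $\kappa$ whose diagonal condition number is only $\kappa$; the usual chain of that length has condition number $\kappa^2$. The second is a way to hide it while preserving strong convexity in the hidden metric.

## III. Methodology

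### A. Preliminary

We consider
$$\min_{x\in\mathbb R^d}f(x):=\frac1N\sum_{i=1}^Nf_i(x).$$
Let $f^*=\min f$ and $\Delta=f(0)-f^*$. A point $x$ is *$\varepsilon$-accurate* if $f(x)-f^*\le\varepsilon\Delta$.

An algorithm runs for $R$ rounds. In each round, client $i$ makes at most $K$ queries to $f_i$, and then all parties communicate. We distinguish two models.

- With **parallel queries**, all query points of a round are fixed at its start. The case $N=K=1$ is the usual first-order oracle model.
- With **local steps**, a query may depend on the client's earlier answers in the same round.

Our algorithm uses parallel gradient queries and messages of $O(d)$ numbers. Our lower bounds allow randomization, arbitrary query points and unlimited messages. They also let each query return the value and every derivative that exists at the query point.

**Notations.** We write $\|x\|_W^2=\langle x,Wx\rangle$ and $z_+=\max\{z,0\}$. For diagonal $W$, the $j$-th diagonal entry is $W_j$. Our objectives have Lipschitz gradients, and Hessian inequalities are meant almost everywhere.

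### B. FedProbe Algorithm

The parameters $\kappa,\mu,L,\chi,\delta$ are defined in Section IV-A. The failure probability is $p$, and $\sigma^2$ bounds the variance of a stochastic gradient, with $\sigma=0$ for exact gradients. Choose any $\rho>0$ with $\rho^2\ge8\chi\delta\Delta+2\sigma^2/\mu$, and set
$$S=\lceil\log_8(2\chi)\rceil,\qquad J=\lceil8\ln(dS/p)\rceil,\qquad b=\lceil832\kappa\rceil .$$

> **Algorithm 1: FedProbe**
>
> 1. Set $W=LI$. If $\chi\le\kappa^2$, go to step 3.
> 2. Repeat $S$ times:
>    - Draw $J$ batches of $b$ pairs $(\xi,\xi')$ of independent standard Gaussian vectors from a shared seed.
>    - For each pair, client $i$ computes gradients $g_i,g_i'$ at $\rho W^{-1/2}\xi$ and $\rho W^{-1/2}\xi'$. It forms
>    $$z_{i,j}=\frac{\sqrt{W_j}}{2\rho}(\xi_j-\xi_j')(g_{i,j}-g_{i,j}')$$
>    and sends the mean of $z_i$ over each batch.
>    - The server averages over clients and takes the coordinatewise median $\hat a$ of the $J$ batch means. It sets $W_j\leftarrow\max\{\kappa\mu,\ 2\hat a_j+W_j/16\}$.
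> 3. Run accelerated gradient descent on $f$ from $0$ in the norm $\|\cdot\|_W$, restarted as in Lemma 1.

**Remark 1.** Step 2 estimates an averaged Hessian diagonal, which locates each $\Lambda_j$ only within a factor $O(\kappa)$. The condition number in step 3 is therefore $O(\kappa^2)$. The lower bounds show that further tuning cannot improve the resulting worst-case rate.

## IV. Convergence Analysis

### A. Assumptions

**Assumption 1 (Client-specific smoothness).** Each $f_i$ is convex, and $\nabla^2f_i\preceq\Lambda_i$ for a positive diagonal matrix $\Lambda_i$. Put $\Lambda=\frac1N\sum_i\Lambda_i$ and $D=\Lambda/\kappa$, where $\kappa\ge1$.

**Assumption 2 (Strong convexity with slack $\delta$).** There is a function $\tilde f$ such that $\tilde f-\frac12\|\cdot\|_D^2$ is convex and $\sup|f-\tilde f|\le\delta\Delta$. For $\delta=0$ this is the standard condition $\nabla^2f\succeq D$.

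**Assumption 3 (Range).** $\mu I\preceq D$ and $\Lambda\preceq LI$. Put $\chi=L/\mu\ge\kappa$.

Algorithms may know all the scalar parameters, but not the matrices $\Lambda_i$. We assume no similarity between clients. If the $\Lambda_i$ are given, Lemma 1 with $W=\Lambda$ yields an $\varepsilon$-accurate point in $O(\sqrt\kappa\log\frac1\varepsilon)$ rounds whenever $\delta\le\varepsilon/8$.

### B. Upper bound

**Theorem 1.** Let Assumptions 1–3 hold with $\varepsilon\le\frac12$ and $\delta\le\varepsilon/8$. With exact gradients and probability at least $1-p$, FedProbe returns an $\varepsilon$-accurate point after
$$O\Big(\min\{\sqrt\chi,\kappa\}\log\frac1\varepsil\Big)+R_0$$
rounds. Here $R_0=0$ if $\chi\le\kappa^2$, and $R_0=O\big((1+\kappa/K)SJ\big)$ otherwise.

**Corollary 1 (Linear speedup).** Let $\delta=0$, and let queries return independent unbiased gradients of variance at most $\sigma^2$. Replace step 3 by the multistage accelerated method of [21]. Conditionally on an event of probability at least $1-p$, the expected error is at most $\varepsilon\Delta$ after
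$$O\Big(\min\{\sqrt\chi,\kappa\}\log\frac1\varepsilon+\frac{\sigma^2}{\mu NK\varepsilon\Delta}\Big)+R_0\quad\text{rounds.}$$

### C. Lower bounds

There are absolute constants $c,C,\kappa_0>0$ such that the next three statements hold whenever
$$\kappa_0\le\kappa\le\chi,\qquad0<\varepsilon\le\kappa^{-3},\qquad R\le c\min\{\sqrt\chi,\kappa\}\ln\frac1\varepsilon.\tag{1}$$

**Theorem 2 (Parallel queries).** Let $N\ge1$ and $d\ge\varepsilon^{-C}\ln(2NK)$. For every randomized $R$-round algorithm with parallel queries, there is an instance satisfying Assumptions 1–3 with $\delta=0$ on which its output is $\varepsilon$-accurate with probability at most $1/10$.

**Theorem 3 (Local steps).** Let $N\ge2$, $0<\delta\le\varepsilon$ and $d\ge\delta^{-C}\ln(2NK)$. For every randomized $R$-round algorithm with $K$ local steps, there is an instance satisfying Assumptions 1–3 on which its output is $\varepsilon$-accurate with probability at most $1/10$.

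Call a method *coordinatewise* if each query point, and the output, is obtained by applying one map $\Phi$ entrywise to the gradients available to that party, where $\Phi(0)=0$. The map may vary arbitrarily with the client, the step and the history. FedLALR, FedAdam and FedAvg started at $0$ are coordinatewise, for all hyperparameters and all schedules of local intervals.

**Corollary 2 (FedLALR).** For $N\ge2$ there is a quadratic instance with $\delta=0$, in dimension $O(\min\{\sqrt\chi,\kappa\}\log\frac1\varepsilon)$, on which no coordinatewise method with exact gradients is $\varepsilon$-accurate after $R$ rounds. The number of local steps is unrestricted.

**Remark 2 (Communication complexity).** Take $\delta=0$ for parallel queries, or $0<\delta\le\varepsilon/8$ for local steps. In the stated dimensions, the optimal number of rounds is $\Theta(\min\{\sqrt\chi,\kappa\}\log\frac1\varepsilon)$ up to the additive term $R_0$. For $\chi\le\kappa^2$ the bounds match up to a constant, and a scalar learning rate is optimal. At $\chi=\kappa^2$, not knowing $\Lambda$ costs a factor of order $\sqrt\kappa$.

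**Remark 3 (Idea of the lower bound).** The instance is a chain of about $\sqrt\kappa\log\frac1\varepsilon$ blocks. Half of the coordinates in a block are *soft* and must move far. The rest are *stiff* and must stay near zero. The gradient that announces a block is the same on both halves, and the next block appears only once the halves are moved differently.

Tuned learning rates separate the halves immediately. Other methods must discover the stiff coordinates. These form an inner chain of up to $\sqrt\kappa$ groups, of which one is exposed per round. The lengths of the two chains multiply. Their condition numbers do not, because the chains occupy different coordinates and can be rescaled separately.

## V. Conclusion

Inferring per-coordinate learning rates costs, in the worst case, what acceleration gains. Up to logarithms, an adaptive method can match gradient descent with the best diagonal rates. It cannot match accelerated descent with those rates. Sending a curvature bound $\Lambda_i$ computed directly from local data can therefore be worth polynomially more than adaptation from queries.

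These are worst-case statements. They do not conflict with the linear speedup or the experiments of [1]. One case remains open: general algorithms with sequential local steps when $\delta$ is exactly zero. There, treating each local step as a round in Theorem 2 bounds $RK$ rather than $R$.

## Appendix 1: Proof of Theorem 1 and Corollary 1

**Proof of Theorem 1.** If $\chi\le\kappa^2$, apply Lemma 1 below with $W=LI$, $\hat\mu=1/\chi$ and $\hat L=1$. Otherwise, step 2 takes $SJ\lceil2b/K\rceil$ rounds. By Lemma 2, Lemma 1 then applies with $\hat\mu=1/(4\kappa)$ and $\hat L=2\kappa$. ∎

**Proof of Corollary 1.** For an $\hat L$-smooth, $\hat\mu$-strongly convex function with gradient variance $\hat\sigma^2$, the method of [21] reaches expected error $\varepsilon\Delta$ in
$$O\big(\sqrt{\hat L/\hat\mu}\,\log(1/\varepsilon)+\hat\sigma^2/(\hat\mu\varepsilon\Delta)\big)$$
steps. Apply it in the norm $\|\cdot\|_W$, averaging $NK$ gradients per round. In the first case above, $\hat\sigma^2\le\sigma^2/(LNK)$. In the second, $W\succeq\kappa\mu I$ gives $\hat\sigma^2\le\sigma^2/(\kappa\mu NK)$. In both cases $\hat\sigma^2/\hat\mu\le4\sigma^2/(\mu NK)$. ∎

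### Technical Lemmas

**Lemma 1.** Let $\hat\mu W\preceq D$, $\Lambda\preceq\hat LW$ and $\delta\le\varepsilon/8$. Then $\lceil\log_2(2/\varepsilon)\rceil$ consecutive runs of $t=\lceil4\sqrt{\hat L/\hat\mu}\rceil$ accelerated steps give an $\varepsilon$-accurate point.

*Proof.* Let $\tilde x$ minimize $\tilde f$, and let $x^*$ minimize $f$. For every $x$,
$$\tfrac12\|x-\tilde x\|_D^2\le f(x)-f^*+2\delta\Delta.$$
Applying this at $x$ and at $x^*$ gives $\|x-x^*\|_D^2\le4(f(x)-f^*)+16\delta\Delta$. By [20], a run started at $x$ ends with error at most
$$2\hat L\|x-x^*\|_W^2/t^2\le\tfrac12(f(x)-f^*)+2\delta\Delta.$$
The final error is thus at most $\varepsilon\Delta/2+4\delta\Delta\le\varepsilon\Delta$. ∎

**Lemma 2.** With probability at least $1-p$, step 2 ends with $D/2\preceq W\preceq4\Lambda$.

*Proof.* Suppose that a stage starts with $D/2\preceq W\preceq4LI$, as the first one does. Put $x=\rho W^{-1/2}\xi$, $H=\nabla^2f(x)$ and $a_j=\mathbb EH_{jj}\le\Lambda_j$. Let $z_j$ be the client average of $z_{i,j}$. Gaussian integration by parts gives
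$$\mathbb Ez_j=a_j=\frac{W_j}{\rho^2}\mathbb E[(\xi_j^2-1)f(x)].$$
With $\tilde f$ in place of $f$, the last expression is at least $D_j$, since Gaussian smoothing preserves strong convexity. As $\mathbb E|\xi_j^2-1|\le1$, we get $a_j\ge D_j-\delta\Delta W_j/\rho^2\ge D_j/2$.

We next bound the second moment. From $0\preceq H\preceq\Lambda\preceq2\kappa W$ we have $HW^{-1}H\preceq2\kappa H$. Let $\zeta(\xi,\xi')$ be the difference of $\partial_jf$ at the two query points. It has mean zero, so the Gaussian Poincaré inequality gives
$$\mathbb E\zeta^2\le\mathbb E\|\nabla\zeta\|^2=2\rho^2\mathbb E(HW^{-1}H)_{jj}\le4\kappa\rho^2a_j.$$
Put $\bar\xi=(\xi_j-\xi_j')/\sqrt2$. Integration by parts in this direction gives
$$\mathbb E\bar\xi^2\zeta^2=\mathbb E[\zeta^2+2\bar\xi\zeta\,\partial_{\bar\xi}\zeta]\le\mathbb E\zeta^2+\tfrac12\mathbb E\bar\xi^2\zeta^2+2\mathbb E\|\nabla\zeta\|^2.$$
Hence $\mathbb Ez_j^2\le12\kappa W_ja_j$ for exact gradients. Noise adds at most $W_j\sigma^2/\rho^2\le\kappa W_ja_j$.

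By Chebyshev's inequality, a batch mean is within $\frac14\sqrt{W_ja_j}\le a_j/2+W_j/32$ of $a_j$ with probability at least $3/4$. By Hoeffding's inequality, the median is this close except with probability $e^{-J/8}\le p/(dS)$. In that case the updated entry satisfies
$$D_j/2\le a_j\le W_j^+\le3\Lambda_j+W_j/8.$$
This preserves the hypothesis. After $S$ stages, $W_j\le\frac{24}7\Lambda_j+8^{-S}L\le4\Lambda_j$. A union bound over coordinates and stages completes the proof. ∎

## Appendix 2: Proof of Theorems 2 and 3 and Corollary 2

### A. The instances

Let $C_0\ge784$ be the absolute constant of Lemma 3. Set
$$n=\Big\lfloor\sqrt{\kappa/(2C_0)}\Big\rfloor,\quad m=\min\big\{n,\lfloor\sqrt{\chi/\kappa}\rfloor\big\},\quad T=\Big\lfloor\frac n{20}\ln\frac1\varepsilon\Big\rfloor,\quad M=T(m+1).$$
For large $\kappa_0$ and small $c$, condition (1) gives $T\ge2$ and
$$R\le(T-1)(m+1).\tag{2}$$

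**Groups.** Let $G$ be a multiple of $m$, fixed later. We use the inner product $\langle x,x'\rangle=G^{-1}\sum_jx_jx_j'$, which only rescales the variable.

Using a uniformly random permutation of $[d]$, choose disjoint *blocks* $B_1,\dots,B_T$ of size $2G$. Split $B_t$ into *groups* $Y_{t,1},\dots,Y_{t,m}$ of size $G/m$ and one group $U_t$ of size $G$. Coordinates in $\bigcup_tU_t$ are *soft*, and all others are *stiff*. Write $x_{\rm so}$ and $x_{\rm st}$ for the two parts of $x$.

Let $y_{t,j}$ and $u_t$ be the means of $x$ on $Y_{t,j}$ and $U_t$. Put $y_{t,0}=0$ and $\bar y_t=\frac1m\sum_{j=1}^my_{t,j}$. Let $\Pi$ be the orthogonal projection onto the span of the group indicators. Then
$$\|\Pi x\|^2=\sum_t\Big(u_t^2+\frac1m\sum_jy_{t,j}^2\Big).$$

**Links.** With the convention $u_0-y_{0,m}:=1$, define
$$e_{t,0}=(u_t+\bar y_t)-(u_{t-1}-y_{t-1,m}),\qquad e_{t,j}=y_{t,j}-y_{t,j-1}\quad(1\le j\le m).$$
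Number the pairs $(t,j)$ lexicographically by $k=1,\dots,M$. For $j=0$, set $S_k=B_t$ and $c_k=1$. For $j\ge1$, set $S_k=Y_{t,j}$ and $c_k=6m$.

Since $u_t+\bar y_t=\langle x,\mathbf1_{B_t}\rangle$, the affine function $e_k$ is determined by $S_{\le k}=(S_1,\dots,S_k)$. Also $\|\nabla e_k\|\le2\sqrt m$.

Let $v_1,\dots,v_M$ be the Gram–Schmidt orthonormalization of $\mathbf1_{S_1},\dots,\mathbf1_{S_M}$. Let $E_k$ be the span of the first $k$ vectors, with projection $\Pi_k$. Then $\Pi_M=\Pi$.

All our instances are built from the quadratic
$$q(x)=\frac{\|x\|^2}{2n^2}+\frac12\|x-\Pi x\|^2+\frac12\sum_kc_ke_k^2.$$
The hidden metric is
$$\|x\|_D^2=\frac{\|x_{\rm so}\|^2+m^2\|x_{\rm st}\|^2}{2n^2},\qquad\Lambda_i=\kappa D.$$
Then $D\preceq I/2$. Since $\kappa m^2\le\chi$, Assumption 3 holds with $\mu=1/(2n^2)$ and $L=\chi\mu$. Any other $\mu$ is obtained by multiplying the objectives by a constant.

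**Flattening the links.** Put $\delta'=\varepsilon$ for Theorem 2 and $\delta'=\delta$ for Theorem 3. For a large absolute constant $C_1$, let
$$H=1+4n\sqrt m,\qquad\Gamma=40Mm^{3/2}H,\qquad\eta=\frac{\delta'}{C_1\Gamma^2}.$$
Let $\psi_a(z)=\frac12z^2-\frac12(|z|-a)_+^2$ be the Huber function, and put $\varphi=\psi_H-\psi_\eta$. Then $\varphi$ is convex, vanishes on $[-\eta,\eta]$, and has $\varphi''(z)=1$ for $\eta<|z|<H$.

The term $\frac12\|x-\Pi x\|^2$ must also be hidden. For Theorem 3 we replace it by
$$Z(x)=\tfrac12\|x-\Pi x\|^2+\sum_k\psi_\eta(\langle v_k,x\rangle)=\tfrac12\|x\|^2-\tfrac12\sum_k(|\langle v_k,x\rangle|-\eta)_+^2.\tag{3}$$

For Theorem 2 we must also restore the curvature lost where $\varphi$ is flat. Let $s$ be the odd function with $s'=1$ on $[0,\eta]$, with $s'$ decreasing linearly to $0$ on $[\eta,2\eta]$, and with $s'=0$ afterwards. Thus $|s|\le\frac32\eta$ and $|s''|\le1/\eta$. Put
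$$\tilde y_{t,j}=\sum_{l=1}^js(e_{t,l}),\qquad\tilde u_t=u_t-y_{t,m}+\tilde y_{t,m},$$
$$Z(x)=\tfrac12\|x-\Pi x\|^2+\sum_t\Big[\frac1{2m}\sum_j\tilde y_{t,j}^2+\psi_{3m\eta}(\tilde u_t)\Big].\tag{4}$$
With $C_{t,j}=B_t\setminus\bigcup_{l<j}Y_{t,l}$, an equivalent formula is
$$Z(x)=\frac12\Big\|x-\sum_t\sum_{j\ge1}\big(e_{t,j}-s(e_{t,j})\big)\mathbf1_{C_{t,j}}\Big\|^2-\frac12\sum_t(|\tilde u_t|-3m\eta)_+^2.\tag{5}$$
Indeed, the vector inside the norm has group means $\tilde y_{t,j}$ and $\tilde u_t$, and its component orthogonal to $E_M$ is $x-\Pi x$.

**Clients.** For Theorem 2, set all weights $\theta_{i,k}=1$. For Theorem 3, client $i$ *holds* link $k$ if $i$ and $k$ have the same parity. Then $\theta_{i,k}$ is $N$ divided by the number of clients of that parity. For links it does not hold, $\theta_{i,k}=0$. In both cases $0\le\theta_{i,k}\le3$, and the weights of each link average to $1$. Define
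$$h_i(x)=\frac{\|x\|^2}{2n^2}+\frac12(\|x\|-n)_+^2+Z(x)+\sum_k\theta_{i,k}c_k\varphi(e_k).$$
Finally, we make distant queries uninformative. With $P(x)=3\|x\|^2-3\Gamma^2$ and $\vartheta(z)=\psi_1(z_+)$, let
$$f_i=h_i+\Gamma^2\,\vartheta\big((P-h_i)/\Gamma^2\big).\tag{6}$$
We write $f^0$ for the average objective obtained by setting $\eta=0$. In that case $\varphi=\psi_H$ and $Z=\frac12\|x-\Pi x\|^2$.

### B. Proof of the lower bounds

Call $x$ *$k$-generic* if
$$\|x\|>3\Gamma\quad\text{or}\quad\|(\Pi-\Pi_k)x\|<\frac{\eta}{2\sqrt m}.$$
We use Lemmas 3–6, which are proved in Section C.

**Proof of Theorems 2 and 3.** By Lemma 3, every realization of the instance satisfies the assumptions. Fix the algorithm's random seed. To a query of client $i$ in round $r$, assign a level $k$ as follows.

- For Theorem 2, let $k=r-1$.
- For Theorem 3, let $k$ be the element of $\{r-1,r\}$ for which client $i$ does not hold link $k+1$.

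Consider an ideal execution that answers each query using the substitute function of Lemma 5 for its level. We claim that everything known after round $r$ is a function of $S_{\le r}$, and that every level-$k$ query is a function of $S_{\le k}$.

This follows by induction. With parallel queries, the queries of round $r$ depend on $S_{\le r-1}$, and their answers depend on $S_{\le r}$. With local steps, a client starts the round with a function of $S_{\le r-1}$, and all its answers in the round are functions of $S_{\le k}$.

Assign level $R$ to the output $\hat x$. Apply Lemma 6 with $Q=NKR+1$ and take a union bound. With probability at least $9/10$, all queries and the output are generic at their levels. On this event, Lemma 5 shows that the ideal and real executions coincide.

By (2), $B_T$ is not among the first $R$ sets, so $u_T$ vanishes on $E_R$. Hence $\|\hat x\|>3\Gamma$ or $|u_T(\hat x)|\le\eta$. By Lemma 4, $\hat x$ is not $\varepsilon$-accurate. Averaging over the seed and the permutation gives one instance on which the algorithm fails with probability at least $9/10$.

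Finally, $\kappa\le1/\varepsilon\le1/\delta'$. So $m,T,R,\Gamma$ and $1/\eta$ are bounded by fixed powers of $1/\delta'$, and the dimension required by Lemma 6 is at most $(\delta')^{-C}\ln(2NK)$. ∎

**Proof of Corollary 2.** Take $G=m$, $d=2mT$ and any fixed partition. Give client $i$ the quadratic $q_i$ obtained from $q$ by replacing $c_k$ with $\theta_{i,k}c_k$, using the weights of Theorem 3. Inequalities (7) and (8) below verify the assumptions with $\delta=0$.

For $x\in E_k$, all links of index at least $k+2$ vanish, as shown in Lemma 5. Thus $\nabla q_i(x)\in E_{k+1}$, and $\nabla q_i(x)\in E_k$ if client $i$ does not hold link $k+1$.

The space $E_k$ consists of the vectors that vanish outside $S_1\cup\dots\cup S_k$ and are constant on each cell of the partition generated by these sets. It is therefore closed under entrywise maps that fix $0$. By induction, every gradient computed up to round $r$ lies in $E_r$. The output lies in $E_R$ and has $u_T=0$. By (10) below, its error is at least $2\varepsilon$, whereas $\Delta\le q(0)=1/2$. ∎

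### C. Technical Lemmas

**Lemma 3 (Regularity).** For an absolute constant $C_0$, the following hold.

1. $f_i=h_i$ on $\|x\|\le\Gamma$, and $f_i=P-\Gamma^2/2$ on $\|x\|\ge3\Gamma$.
2. $0\preceq\nabla^2f_i\preceq2C_0n^2D\preceq\kappa D$.
3. $\nabla^2f^0\succeq D$. For the instance of Theorem 2, also $\nabla^2f\succeq D$.
4. $\sup|f-f^0|\le\delta'/7$ and $1/7\le\Delta\le1/2$.

*Proof.* **The cutoff.** The link terms of $h_i$ have total gradient norm at most $36Mm^{3/2}H$. The gradient of $Z-\frac12\|x-\Pi x\|^2$ has norm $O(\eta Mm^{3/2})$, which is at most $1$. Hence $\|\nabla h_i(x)\|\le3\|x\|+\Gamma$. Since $h_i(0)\le3/2$,
$$0\le h_i(x)\le2\|x\|^2+2\Gamma^2.$$
So $P-h_i\le0$ for $\|x\|\le\Gamma$, and $P-h_i\ge4\Gamma^2$ for $\|x\|\ge3\Gamma$. This proves part 1. Differentiating (6) gives
$$\nabla^2f_i=(1-\vartheta')\nabla^2h_i+6\vartheta'I+\vartheta''\,\Gamma^{-2}(\nabla P-\nabla h_i)^{\otimes2},$$
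with $\vartheta',\vartheta''\in[0,1]$. The last term vanishes for $\|x\|\ge3\Gamma$, and elsewhere lies between $0$ and $28^2I$. It therefore suffices to prove part 2 for $h_i$.

**Upper bounds.** A dot denotes the derivative in a fixed direction $\dot x$. We have $\sum_t\dot u_t^2\le\|\dot x_{\rm so}\|^2$ and $\sum_{t,j}\dot y_{t,j}^2\le m\|\dot x_{\rm st}\|^2$. Therefore
$$\sum_t\dot e_{t,0}^2\le8\|\dot x_{\rm so}\|^2+8m\|\dot x_{\rm st}\|^2,\qquad m\sum_t\sum_{j\ge1}\dot e_{t,j}^2\le4m^2\|\dot x_{\rm st}\|^2.\tag{7}$$
The first two terms of $h_i$, and the function (3), have Hessians between $0$ and $I$.

For (4), fix a block and drop the index $t$. The bracket in (4) has second derivative
$$\frac1m\sum_j\dot{\tilde y}_j^{\,2}+\psi_{3m\eta}''(\tilde u)\,\dot{\tilde u}^{\,2}+\sum_{j\ge1}s''(e_j)\dot e_j^2\Big(\frac1m\sum_{l\ge j}\tilde y_l+\psi_{3m\eta}'(\tilde u)\Big).$$
Here $\dot{\tilde y}_j=\sum_{l=1}^js'(e_l)\dot e_l$ and $\dot{\tilde u}=\dot u-\sum_{l=1}^m(1-s'(e_l))\dot e_l$. The first two terms are nonnegative, and by Cauchy–Schwarz their sum is at most $2\dot u^2+3m\sum_{j\ge1}\dot e_j^2$. The last term has absolute value at most
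$$\tfrac92m\sum_{j\ge1:\ \eta<|e_j|<2\eta}\dot e_j^2 .$$
Each link in this sum contributes $6m\dot e_j^2$ through $c_k\varphi$, so $h_i$ is convex. Together with (7), these bounds prove part 2.

**Lower bounds.** If $\|x\|>2n$, the term $\frac12(\|x\|-n)_+^2$ has Hessian at least $I/2\succeq D$, and the rest of $h_i$ is convex. The cutoff preserves the bound $I/2$. This argument also applies when $\eta=0$.

If $\|x\|<2n$, then $f_i=h_i$ and every $|e_k|<H$. Since $\dot y_{t,j}^2\le m\sum_{l\ge1}\dot e_{t,l}^2$,
$$\langle\dot x,\nabla^2q\,\dot x\rangle\ge\frac{\|\dot x\|^2}{n^2}+\|\dot x-\Pi\dot x\|^2+\frac1{2m}\sum_{t,j}\dot y_{t,j}^2\ge\|\dot x\|_D^2.\tag{8}$$
This proves part 3 for $f^0$.

For (4), let $\mathcal A=\{j\ge1:|e_j|>\eta\}$ within a block. The bracket and the links $e_1,\dots,e_m$ together contribute at least
$$\frac1m\sum_j\dot{\tilde y}_j^{\,2}+m\sum_{j\in\mathcal A}\dot e_j^2\ \ge\ \frac1{2m}\sum_j\dot y_j^2,$$
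because $(\dot y_j-\dot{\tilde y}_j)^2\le m\sum_{l\in\mathcal A}\dot e_l^2$. So $\nabla^2f$ satisfies (8) as well.

**Approximation.** The right side of (6) is $1$-Lipschitz in $h_i$, and by part 1 only $\|x\|\le3\Gamma$ matters. On that ball, the bounds $0\le\psi_a(z)\le a|z|$ and $|\tilde y_{t,j}|\le\frac32m\eta$ show that setting $\eta=0$ changes $h_i$ by $O(\eta Mm^{3/2}\Gamma)$. This is at most $\delta'/7$ for large $C_1$.

Also $f\ge0$ and $f(0)\le1/2$, so $\Delta\le1/2$. Finally, $q(0)=1/2$ and $q(\frac13\mathbf1_{U_1})\le1/3$, and $f^0=q$ at both points. Hence $\Delta\ge1/6-2\delta'/7\ge1/7$. ∎

**Lemma 4 (The last block matters).** If $|u_T(x)|\le\eta$ or $\|x\|>3\Gamma$, then $x$ is not $\varepsilon$-accurate.

*Proof.* Let $x^\circ\in E_M$ minimize $q$. Since $q(x^\circ)\le1/3$, we have $\|x^\circ\|<n$. So $f^0=q$ near $x^\circ$, and $x^\circ$ minimizes $f^0$.

Evaluate all variables at $x^\circ$. Put $\lambda_t=e_{t,0}$ and $\lambda_{T+1}=0$. Let $y_t=(y_{t,j})_{j=1}^m$, let $w=\frac1m\mathbf1\in\mathbb R^m$, and let $w'$ be the last unit vector. The optimality conditions are
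$$u_t=n^2(\lambda_{t+1}-\lambda_t),\qquad Ay_t=-\lambda_tw-\lambda_{t+1}w',$$
where $A$ is the symmetric matrix defined, with $y_0=0$, by
$$y^\top Ay=\frac1{mn^2}\sum_jy_j^2+6m\sum_j(y_j-y_{j-1})^2\ \ge\ 6\max_jy_j^2.$$
Thus $\alpha=w^\top A^{-1}w$ and $\gamma=w'^\top A^{-1}w'$ lie in $(0,\frac16]$, and $\beta=w^\top A^{-1}w'$ satisfies $|\beta|\le\frac16$.

Substitute $\bar y_t=-\alpha\lambda_t-\beta\lambda_{t+1}$ and $y_{t-1,m}=-\beta\lambda_{t-1}-\gamma\lambda_t$ into the definition of $e_{t,0}$. For $2\le t\le T$ this gives
$$\lambda_{t-1}+\lambda_{t+1}=\Big(2+\frac{1+\alpha+\gamma+2\beta}{n^2-\beta}\Big)\lambda_t=:2\cosh(\omega)\,\lambda_t .$$
The fraction lies in $(0,2/n^2]$, so $0<\omega\le2/n$. Since $\lambda_{T+1}=0$,
$$|\lambda_1|=|\lambda_T|\frac{\sinh T\omega}{\sinh\omega}\le Te^{2T/n}|\lambda_T|.$$

The identity $\langle\nabla q(x^\circ),x^\circ\rangle=0$ reads $\lambda_1=-2q(x^\circ)$. Since $(u_1+\bar y_1)^2\le2\|x\|^2$,
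$$2q(x^\circ)\ge\min_z\Big[(z-1)^2+\frac{z^2}{2n^2}\Big]\ge\frac1{3n^2}.$$
Our choice of $T$ gives $e^{2T/n}\le\varepsilon^{-0.1}$ and $T\le n\varepsilon^{-0.05}$. Therefore
$$|u_T(x^\circ)|=n^2|\lambda_T|\ge\frac{\varepsilon^{0.15}}{3n}\ge2\eta.\tag{9}$$

Under either hypothesis on $x$, it follows that $\|x-x^\circ\|\ge\varepsilon^{0.15}/(6n)$. Using $288n^4\le\kappa^2\le\varepsilon^{-2/3}$, we obtain
$$\tfrac12\|x-x^\circ\|_D^2\ge\frac{\varepsilon^{0.3}}{144n^4}\ge2\varepsilon.\tag{10}$$
By Lemma 3, $f(x)-f^*\ge2\varepsilon-2\delta'/7>\varepsilon\Delta$. ∎

**Lemma 5 (What a query reveals).** For each client $i$ and each $k<M$, there is a substitute function determined by $S_{\le k+1}$ that agrees with $f_i$ near every $k$-generic point. In the instance of Theorem 3, if client $i$ does not hold link $k+1$, the substitute is determined by $S_{\le k}$.

*Proof.* Call $S_1,\dots,S_k$ revealed. A vector in $E_k$ vanishes on unrevealed blocks. Within a revealed block, it is constant outside the revealed groups. Hence $u_t-y_{t,m}$ vanishes on $E_k$ whenever $Y_{t,m}$ is unrevealed.

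Every link of index at least $k+2$ also vanishes on $E_k$:

- For $e_{t,j}$ with $j\ge2$, both $Y_{t,j-1}$ and $Y_{t,j}$ are unrevealed.
- For $e_{t,1}$, the block $B_t$ is unrevealed.
- For $e_{t,0}$, both $Y_{t-1,m}$ and $B_t$ are unrevealed.

All these functionals are linear, depend only on $\Pi x$, and have norm at most $2\sqrt m$. They are therefore smaller than $\eta$ in absolute value on the open set $\|(\Pi-\Pi_k)x\|<\eta/(2\sqrt m)$. So are the numbers $\langle v_l,x\rangle$ for $l>k$.

On this set, the following terms of $h_i$ vanish:

- $\varphi(e_l)$ for $l\ge k+2$;
- the terms of index $l>k$ in the second formula of (3);
- $e_l-s(e_l)$ in (5), for $l\ge k+2$;
- $(|\tilde u_t|-3m\eta)_+$ in (5) when $Y_{t,m}$ is unrevealed, because then $|\tilde u_t|<\eta+\frac32m\eta$.

Delete these terms from $h_i$. Define the substitute by (6) with this truncated function on $\|x\|<4\Gamma$, multiplied by a fixed smooth cutoff $\nu(x)$, plus $(1-\nu(x))(P-\Gamma^2/2)$. Here $\nu=1$ on $\|x\|\le2.5\Gamma$ and $\nu=0$ on $\|x\|\ge3\Gamma$.

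The bound on $h_i$ in Lemma 3 gives $P-h_i\ge\Gamma^2$, and hence $f_i=P-\Gamma^2/2$, already for $\|x\|\ge2.5\Gamma$. So the substitute agrees with $f_i$ near every $k$-generic point. It involves only $S_{\le k+1}$. With (3), the set $S_{k+1}$ enters only through link $k+1$. ∎

**Lemma 6 (Queries are generic).** Let $Q\ge1$ and $\tau=\eta/(4\sqrt{mT})$. Suppose that
$$G\ge72m^2\Gamma^2\tau^{-2}\ln(40MQ),\qquad d\ge2TG+36\Gamma^2G\tau^{-2}.$$
If $x$ is a function of $S_{\le k}$, then $x$ is $k$-generic with probability at least $1-1/(10Q)$.

*Proof.* Condition on $S_{\le k}$. We may assume $\|x\|\le3\Gamma$, so that $\sum_jx_j^2\le9G\Gamma^2$.

Each group $Y$ not yet determined, soft or stiff, is a uniformly random subset of a known set $\mathcal C$. This set is either the remainder of the current block or the complement of all revealed blocks.

The inclusion indicators of a uniformly random subset of fixed size are negatively associated [22]. Hoeffding's inequality therefore applies to their sums with nonnegative weights. Apply it to the positive and negative parts of $x$, using $|Y|\ge G/m$. The means of $x$ on $Y$ and on $\mathcal C$ differ by more than $\tau/2$ with probability at most
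$$4\exp\Big(-\frac{\tau^2G}{72m^2\Gamma^2}\Big)\le\frac1{10MQ}.$$

If $\mathcal C$ is the remainder of a revealed block, the mean of $x$ on $\mathcal C$ is the value of $\Pi_kx$ on $Y$. Otherwise $\Pi_kx=0$ on $Y$, and the mean on $\mathcal C$ has absolute value at most $3\Gamma\sqrt{G/|\mathcal C|}\le\tau/2$.

There are $M$ groups. So, with the stated probability, $\Pi x$ and $\Pi_kx$ differ by at most $\tau$ on every group. Then
$$\|(\Pi-\Pi_k)x\|^2\le2T\tau^2=\frac{\eta^2}{8m}<\frac{\eta^2}{4m}.\qquad∎$$
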